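# Orientation wheels in the ground states of a Kohonen map with conscience

Claude

*Autonomous unpublished manuscript*

### — Their existence and number for many, strongly weighted orientations —

**ABSTRACT**

Yamagishi argued that a Kohonen feature map arranges a large number $N$ of orientation modules into a definite number of orientation wheels per hypercolumn. We prove a version of this for global minimizers of Kohonen's energy with a conscience, that is, with all cells winning equally often. We let $N\to\infty$ and the neighbourhood width $\sigma\to0$, with orientation weighted strongly enough to dominate the energy, and we count wheels by winding number. The controlling parameter is $\kappa=\lim\sigma N\log N$. A circular hypercolumn has exactly one interior wheel if $0<\kappa<\kappa_c=\frac{2\sqrt\pi}{3}(4\log2-1)$, and none if $\kappa>\kappa_c$. On a periodic cortex with unit axonal reach, whose size is sent to infinity last, the number of wheels per unit area converges for all but countably many $\kappa>0$. The limit is positive for $\kappa<0.11$.

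## 1 Introduction

Cells of the primary visual cortex that prefer the same orientation are grouped into modules. Hubel and Wiesel (1977) drew these as parallel slabs. Optical imaging shows that they meet at point singularities, called orientation wheels or pinwheels (Blasdel, 1992). The number of wheels per hypercolumn is nearly the same in distantly related species (Kaschube *et al.*, 2010).

The classical explanation is that the cortex covers all positions and orientations as continuously as it can. Simulations of the elastic net and of Kohonen's map support this (Durbin and Mitchison, 1990; Obermayer *et al.*, 1990). However, simulated wheels may annihilate as learning continues (Wolf and Geisel, 1998), so it matters whether the *optimal* map has any.

Keil and Wolf (2011) studied this question for the elastic net by an amplitude expansion near the instability threshold. In the usual regimes they found stripes or wheel crystals. Koulakov and Chklovskii (2001) obtained wheels numerically from a wiring cost. Romagnoni *et al.* (2015) characterized the wheel topologically, assuming that all orientations occur arbitrarily near one point. We know of no proof that the global minimizers of such an energy contain wheels far from threshold.

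Yamagishi (1996) proposed a fully nonlinear picture. There are $N$ discrete orientations, each module carries a replica of the visual field, and the walls between modules are as short as possible. From the Riemann–Hurwitz formula and an estimated partition function he concluded that wheels exist. He also concluded that their number per hypercolumn is definite for large $N$, with no fine-tuning. His argument is heuristic and concerns one hypercolumn. He left the global organization open.

We prove both conclusions, for one hypercolumn and globally, in a range of parameters and under the following hypotheses.

* Winners are chosen to minimize the energy (Luttrell, 1990; Heskes, 1999), and all cells win equally often (DeSieno, 1988). The second condition takes the place of Yamagishi's assumption of a constant Jacobian.
* Orientation dominates the energy. This is a much stronger weighting than in his paper.
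* In the global problem a stimulus must be represented within a fixed distance of its retinotopic position. No hypercolumns are prescribed.

The range is set by a comparison of two costs. The walls of a hypercolumn together cost about $\sigma/N$, where $\sigma$ is the neighbourhood width, and the core of a wheel costs about $\sigma^2\log N$. Let $\kappa$ be the limit of the ratio $\sigma N\log N$. A circular hypercolumn has one interior wheel for $0<\kappa<\kappa_c\approx2.09$ and none for $\kappa>\kappa_c$. A large cortex has a positive density of wheels for $\kappa<0.11$, and the density converges for all but countably many $\kappa>0$. Topology alone therefore does not force wheels. They appear because they shorten the walls.

In §2 we define modules and wheels. In §3 we state the theorems and reduce the energy to wall length plus a cost per wheel. Cicalese, Orlando and Ruf (2020a,b) found a limit of this kind for the ferromagnetic $N$-clock model on a lattice, without a coverage constraint. Their work is the closest to ours mathematically. Our reduction is proved directly, using the ball construction of Sandier (1998) and Jerrard (1999). In §4 we count the wheels. The main step is an inequality between coverage, wall length and wheel number, which takes over the role of the Riemann–Hurwitz formula. In §5 we list what remains open.

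## 2 Definition of modules and wheels

The cortex $F$ is either the unit disc, representing one hypercolumn, or the torus $\mathbb R^2/L\mathbb Z^2$. We identify the visual field with $F$. Orientation angles are doubled, so that they lie in $\mathbb R/2\pi\mathbb Z$.

A *phase map* is an angle-valued function $\phi$ defined off finitely many points, its *wheels*. It is Lipschitz outside every neighbourhood of the wheels. Near each wheel it is a Lipschitz function of the polar angle $\vartheta$ alone, of degree $\pm1$. We put

$$
T(\phi)=\frac1{2\pi}\int|\nabla\phi|,\qquad
\Theta(\phi)=\frac1{2\pi}\sum_{\rm wheels}\int_0^{2\pi}(\partial_\vartheta\phi)^2d\vartheta .
$$

We call $\phi$ *regular* if it equals $\pm\vartheta+{\rm const}$ near each wheel and is smooth elsewhere, except across finitely many disjoint circles, up to which it is smooth from both sides. In that case $\Theta$ is the number of wheels.

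Cut the circle of angles into $m\ge3$ equal arcs. Their preimages under a regular map on the torus are the *modules*, labelled by $\mathbb Z_m$. The components of the preimages of the cut points are the *walls*. By Sard's theorem, the following holds for almost every position of the cuts. The walls are finitely many disjoint piecewise smooth curves, each a loop or an arc between two wheels. The label changes by $\pm1$ across a wall, and exactly $m$ walls end at each wheel. By the coarea formula the total wall length, averaged over the position of the cuts, is $mT(\phi)$.

A phase map is *balanced* if there is a measure on pairs $(x,s)\in F\times F$ under which $s$ has law $ds$ and $(x,\phi(s))$ has law $dx\,d\alpha/2\pi$. On the torus we also require $|x-s|\le1$. Thus every orientation carries a uniform replica of the visual field. On the disc this just says that $\phi$ is equidistributed.

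The slabs $\phi=\pi s_1$ are balanced on the torus of side 2: take $x-s$ uniform on $[-1,1]\times\{0\}$. They have $T/|F|=1/2$. A balanced map stays balanced when it is repeated periodically or shrunk.

Finally we count the wheels of a smooth complex field $w$ in a region $D$, at a resolution $\rho$. A *cover* is a finite family of disjoint closed discs, with radii summing to at most $\rho$, whose interiors contain all zeros of $w$ in $D$. We define

$$
\nu(D)=\min_{\rm covers}\ \sum_{B\subset D}|\deg(w,\partial B)| .
$$

Thus zeros of opposite handedness that are too close to be resolved are allowed to cancel.

## 3 Role of wall length

### 3.1 The model

A stimulus is a pair $(x,\zeta_k)$ with $x\in F$ and $\zeta_k=e^{2\pi ik/N}$, $k\in\mathbb Z_N$. An *assignment* of winners $s$ to stimuli is a family of measures $\pi_k(dx,ds)$ with marginals $dx/N$ and $p_k(s)\,ds$, where

$$
\sum_kp_k=1 .
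$$

This condition is the conscience. On the torus we also require $|x-s|\le1$, so the unit of length is the axonal reach.

Let $h$ be the Gaussian density of variance $\sigma^2$ in each coordinate, periodized on the torus. For a retinotopic map $v:F\to F$ and an orientation map $w:F\to\mathbb C$, the energy is

$$
\mathcal E=\sum_k\int\pi_k(dx,ds)\int_Fh(r-s)\Big(|x-v(r)|^2+g\,|\zeta_k-w(r)|^2\Big)dr . \tag{1}
$$

For a given assignment, the best $w$ is the $h$-weighted mean over $F$ of $\zeta=\sum_kp_k\zeta_k$. A *ground state* is an assignment together with this $w$ and a map $v$, such that $\mathcal E\le\inf\mathcal E+1$. This includes every exact minimizer.

Put $\lambda=\min(N,1/\sigma)$, and count wheels at resolution $\rho=1/\log\lambda$. Unless stated otherwise, limits are taken at fixed $F$ along any sequence with

$$
N\to\infty,\qquad\sigma\to0,\qquad\sigma N\log N\to\kappa\in[0,\infty],\qquad g\sigma/\lambda\to\infty . \tag{2}
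$$

**Theorem 1 (one hypercolumn).** *Let $F$ be the unit disc and $\kappa_c=\frac{2\sqrt\pi}3(4\log2-1)$. Let $D$ be a concentric disc whose radius is less than 1 and close enough to 1, depending on $\kappa$. Along (2), ground states eventually have*

$$
\nu(D)=1\quad\text{if }0<\kappa<\kappa_c,\qquad\qquad\nu(D)=0\quad\text{if }\kappa>\kappa_c .
$$

*If $0\le\kappa<\kappa_c$, the $L^1$ distance from $w$ to the family of wheels $e^{i(\alpha\pm\vartheta)}$ centred at the origin tends to zero.*

**Theorem 2 (the whole cortex).** *There is a nonincreasing function $n$ on $(0,\infty)$ with*

$$
0.022-0.2\,\kappa\ \le\ n(\kappa)\ \le\ \sqrt\pi/\kappa
$$

*such that, at every continuity point $\kappa$ of $n$, ground states on the torus satisfy*

$$
\lim_{L\to\infty}\ \limsup_{(2)}\ \Big|\frac{\nu(F)}{L^2}-n(\kappa)\Big|=0 .
$$

*For every finite $\kappa\ge0$ one has $\liminf_{L\to\infty}\liminf_{(2)}\nu(F)/L^2\ge0.022-0.2\kappa$. If $\kappa=\infty$, then for each $L$ eventually $\nu(F)=0$.*

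### 3.2 Reduction to walls and cores

Write the orientation part of (1) as $gE$. The position part is bounded, so a ground state minimizes $E$ up to $o(\sigma/\lambda)$. This is the only property of ground states that we use. Set

$$
K=h*h,\qquad\tau=\frac{4\pi^{3/2}\sigma}N,\qquad c_0=\frac1{2\sqrt\pi}.
$$

In the plane, $\int K|y_1|\,dy=2\sigma/\sqrt\pi$ and $\int K|y|^2dy=4\sigma^2$. On the torus $w=h*\zeta$ and $E=\int e$, where

$$
e(r)=1-|w(r)|^2=\frac12\iint h(r-s)h(r-s')\sum_{k,l}p_k(s)p_l(s')|\zeta_k-\zeta_l|^2\,ds\,ds' . \tag{3}
$$

**Lemma 1.** *Let $\phi$ be a balanced phase map. On the disc, suppose that it extends to a phase map of the plane with all wheels in the open disc. If $\kappa<\infty$, ground states satisfy*

$$
\limsup E/\tau\le T(\phi)+c_0\kappa\,\Theta(\phi).
$$

*If $\phi$ has no wheels, then $E=O(\sigma/\lambda)$ for every $\kappa$.*

*Proof.* Cut the circle into $N$ equal arcs at a uniformly random position, and let the $k$-th module represent $\zeta_k$. Since $\phi$ is balanced, this gives an assignment.

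Let $\Delta$ be the angular distance between $\phi(s)$ and $\phi(s+y)$. The number of cuts between these angles has mean $a=N\Delta/2\pi$ and second moment at most $a+a^2$. By (3), the mean orientation energy is at most

$$
\frac12\iint K(y)\Big(\frac{2\pi}N\Delta+\Delta^2\Big)ds\,dy .
$$

On the disc we use the extended labels and let $s$ range over a slightly larger disc. The error is $O(e^{-c/\sigma^2})$, and the larger disc is shrunk to $F$ at the end.

Since $\int\Delta\,ds\le\int|y\cdot\nabla\phi|$, the first term is at most $\tau T(\phi)$. In the second term, points within $2|y|$ of a wheel contribute $O(|y|^2)$. For the other points we use $\Delta^2\le\int_0^1|y\cdot\nabla\phi(s+ty)|^2dt$. After averaging over the direction of $y$,

$$
\int\Delta^2ds\le|y|^2\big(\pi\Theta\log_+(1/|y|)+C\big).
$$

So the second term is at most $2\pi\sigma^2\Theta\log(1/\sigma)+C\sigma^2$. If $\kappa<\infty$, then $\sigma N\to0$ and $\sigma N\log(1/\sigma)\to\kappa$. Both claims follow. ∎

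Balanced maps without wheels exist on the torus (slabs) and on the disc (§4.1). Hence ground states always satisfy $E=O(\sigma/\lambda)$.

For the lower bound we use the ball construction (Sandier and Serfaty, 2007, Ch. 4). Take finitely many closed discs with radii summing to $r_0$. Then there are families $\mathcal B_t$, $t\ge0$, of disjoint closed discs with radii summing to $e^tr_0$. Their unions $U_t$ increase and contain the given discs, and for every $f\ge0$

$$
\int_0^{t_*}\sum_{B\in\mathcal B_t}r_B\int_{\partial B}f\ dt\le\int_{U_{t_*}}f . \tag{4}
$$

**Lemma 2.** *On the torus let $\Omega=D=F$. On the disc let $\Omega\Subset D\Subset F$ be concentric discs. If $\kappa=\infty$, ground states eventually have $\nu(D)=0$. If $\kappa<\infty$, there are regular phase maps $\phi$ on $\Omega$, with at most $\nu(D)$ wheels, such that*

$$
T(\phi)+c_0\kappa\,\nu(D)\le E/\tau+o(1), \tag{5}
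$$

$$
\sum_k\int_\Omega p_k\min\big(1,N|e^{i\phi}-\zeta_k|\big)\to0 . \tag{6}
$$

*Proof.* We write the estimates for the torus. On the disc, give the exterior the label 0. This changes $w$ and the energy density on compact subsets by $O(e^{-c/\sigma^2})$. Each estimate is then read on a disc containing $\overline D$, with a slightly larger compact disc on its right-hand side. The Gaussian tails cause errors of the same exponentially small size, which we omit.

*Cores.* Fix a small $\eta>0$ and a large $M$. Let $u=\chi*w$, where $\chi$ is a standard mollifier of radius $M\sigma$. For a standard Gaussian vector $\gamma$ we have $\sigma\partial_iw(r)=\mathbb E[\gamma_i\zeta(r+\sigma\gamma)]$. Bessel's inequality gives

$$
\sigma^2|\nabla w|^2\le e .
$$

Hence $e+|u-w|^2$ has integral at most $(1+M^2)E$. It is also $C/\sigma$-Lipschitz.

Let $Z=\overline D\cap\{e+|u-w|^2\ge\eta^2\}$. This set contains the zeros of $w$ in $D$. A maximal $\sigma$-separated subset of $Z$ has $O(E/\sigma^2)$ points, with a constant depending on $\eta$ and $M$. So $Z$ lies in the interiors of discs whose radii sum to $C'/\lambda$.

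Grow these discs until the sum is $\rho$. This takes time $t_*=(1-o(1))\log\lambda$, and every $\mathcal B_t$ on the way is a cover. If $B\subset D$ has degree $d_B$, then

$$
r_B\int_{\partial B}e\ \ge\ \sigma^2r_B\int_{\partial B}|\nabla w|^2\ \ge\ 2\pi\sigma^2(1-\eta^2)d_B^2 .
$$

With $U=U_{t_*}\cap D$, inequality (4) gives

$$
\int_Ue\ge2\pi\sigma^2(1-\eta^2)\,t_*\,\nu(D). \tag{7}
$$

Thus $\nu(D)=O(1/(\sigma\lambda\log\lambda))$, which tends to zero if $\kappa=\infty$. From now on $\kappa<\infty$, so eventually $\lambda=N$.

*Walls.* Put $\varepsilon=2\sin(\pi/N)$ and $\Delta(s,s')=\sum_{k,l}p_k(s)p_l(s')|\zeta_k-\zeta_l|$. Define

$$
e_1(r)=\frac\varepsilon2\iint h(r-s)h(r-s')\Delta(s,s')\,ds\,ds',\qquad q(s)=\int K(y)\Delta(s,s+y)\,dy .
$$

Distinct $\zeta_k$ are at least $\varepsilon$ apart, so $e_1\le e$. By Cauchy–Schwarz, $e_1\le\varepsilon\sqrt e$. If $\kappa>0$, it follows that

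$$
\frac1\tau\int_Ue_1\le\frac{\varepsilon\sqrt{\pi\rho^2E}}\tau=O\big((\sigma N\log^2N)^{-1/2}\big)\to0 .
$$

Together with (7) this gives

$$
\frac1\tau\int e_1+(1-\eta^2)c_0\kappa\,\nu(D)\le\frac E\tau+o(1). \tag{8}
$$

For $\kappa=0$, (8) follows from $e_1\le e$ alone.

Next, $\int q=(2/\varepsilon)\int e_1=O(\sigma)$. Since $\int\nabla h=0$ and $|\nabla h|\le CK/\sigma$, we have $|\nabla w|\le Cq/\sigma$. Therefore $\int|\nabla w|\le C$ and $\int|\nabla^2u|\le C/(M\sigma)$, with $C$ independent of $M$ and $\eta$.

Integrate Taylor's inequality

$$
|y\cdot\nabla u(r)|\le|u(r+y)-u(r)|+|y|^2\int_0^1|\nabla^2u(r+ty)|\,dt
$$

against $K(y)\,dy\,dr$. The left side is at least $(2\sigma/\sqrt\pi)\int\|\nabla u\|$, where $\|\cdot\|$ is the operator norm. The right side is at most $\int q+C\sigma/M$. Off $Z$ we have $|u|\ge1-2\eta$. So the function $f=|\nabla\arg u|\,1_{D\setminus Z}$ satisfies

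$$
\frac{1-2\eta}{2\pi}\int f\le\frac1\tau\int e_1+\frac CM+o(1). \tag{9}
$$

*Filling the cores.* Take the original discs around $Z$ together with a cover that attains $\nu(D)$. Grow them for the time $\frac12\log(1/\rho)$, so that the radii sum to at most $2\sqrt\rho$. By (4) and (9), at some time $\sum_Br_B\int_{\partial B}f=o(1)$. Fix that family.

For $B\subset D$, the fields $u$ and $w$ have the same degree $d_B$ on $\partial B$. This degree is the sum of the degrees of the discs of the optimal cover inside $B$. Hence $\sum_{B\subset D}|d_B|\le\nu(D)$. Every disc that meets $\overline\Omega$ eventually lies in $D$.

Put $\phi=\arg u$ outside the discs, and continue $\phi$ into each $B$ as a constant along radii. This adds $r_B\int_{\partial B}f$ to $\int|\nabla\phi|$. On a very small concentric disc, insert a rescaled regular extension with $|d_B|$ wheels. Its contribution to $T$ is proportional to its radius and is negligible. Now (8) and (9) give (5), up to an error $O(\eta+1/M)$.

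*Labels.* The discs have area $o(1)$. Outside them $|e^{i\phi}-\zeta_k|\le2|u-\zeta_k|$. Since $h\le2K$,

$$
\sum_k\int p_k|u-\zeta_k|\le\int|u-w|+2\int q=O(M\sigma).
$$

As $N\sigma\to0$, this proves (6). Finally let $\eta\to0$ and $M\to\infty$ slowly along the sequence. ∎

## 4 Number of wheels

### 4.1 One hypercolumn

We use the relative isoperimetric theorem for the unit disc (see Burago and Zalgaller, 1988). The least perimeter $I(t)$ that cuts off the area fraction $t$ is attained by a circular arc orthogonal to the boundary. The function $I$ is continuous, and $I(1/2)=2$ is attained only by diameters.

For $0<\gamma<\pi/2$, the orthogonal arc of length $2\gamma\cot\gamma$ cuts off the area $\frac\pi2-\gamma-\cot\gamma+\gamma\cot^2\gamma$. Integration by parts and the identity $\int_0^{\pi/2}\gamma\cot\gamma\,d\gamma=\frac\pi2\log2$ give

$$
\bar I:=\int_0^1I=\frac8\pi\int_0^{\pi/2}\gamma\cot^2\gamma\,(\gamma\csc^2\gamma-\cot\gamma)\,d\gamma=\frac{2+4\log2}3 .
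$$

Thus $c_0\kappa_c=\bar I-1$.

*Proof of Theorem 1.* We compare with two balanced maps. The wheel $\phi=\vartheta$ has $T=\Theta=1$. For the second map, foliate the disc by the orthogonal arcs $|z-1|/|z+1|={\rm const}$, and let $\phi(z)$ be $2\pi$ times the area fraction to the right of the arc through $z$. This map is Lipschitz, has no wheels, and has $T=\bar I$.

Lemma 2 settles $\kappa=\infty$. For finite $\kappa$, Lemmas 1 and 2 give maps $\phi$ on a disc $\Omega$ of radius $a$ with

$$
T(\phi)+c_0\kappa\,\nu(D)\le\min(1+c_0\kappa,\ \bar I)+o(1). \tag{10}
$$

Each orientation has mass $\pi/N$. So (6) implies, uniformly over arcs $J$ of angles,

$$
|\{\phi\in J\}|\le|J|/2+o(1). \tag{11}
$$

Apply (11) to $S_\alpha=\{\phi\in(\alpha,\alpha+\pi)\}$ and to its complement. Both have area fraction $\frac12+O(1-a)+o(1)$ in $\Omega$. By the coarea formula,

$$
T(\phi)\ge\frac1{2\pi}\int_0^\pi{\rm Per}(S_\alpha;\Omega)\,d\alpha\ge1-\omega(a)-o(1), \tag{12}
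$$

where $\omega(a)\to0$ as $a\to1$.

Suppose that $\nu(D)=0$. Then $\phi$ has a real-valued lift. Let $A(t)$ be the area fraction of $\Omega$ on which the lift is below $t$. By (11), $A$ spends time at least $2\pi a^2(y'-y)-o(1)$ in each interval $[y,y']\subset(0,1)$. Hence

$$
T(\phi)\ge\frac a{2\pi}\int I(A(t))\,dt\ge a^3\bar I-o(1). \tag{13}
$$

Take $a$ close to 1. If $\kappa>\kappa_c$, then (10) and (12) exclude $\nu\ge1$. If $\kappa<\kappa_c$, then (10) and (13) exclude $\nu=0$. If $\kappa>0$, then (10) and (12) exclude $\nu\ge2$.

It remains to identify the limit for $\kappa<\kappa_c$. Since $\nu\ge1$, we have $T(\phi)\le1+o(1)$ for all $a$ near 1. By compactness in $BV$ and (6), every subsequence has a further subsequence along which $\zeta$ and $w$ converge in $L^1(F)$ to some $e^{i\phi_*}$, with $\phi_*$ equidistributed.

By lower semicontinuity and Fatou's lemma, the sets $S_\alpha$ of $\phi_*$ satisfy $\int_0^\pi{\rm Per}(S_\alpha;F)\,d\alpha\le2\pi$. Each of them has half the area of the disc, so almost all are half-discs. Equidistribution gives $|S_\alpha\triangle S_\beta|=|\alpha-\beta|$ for $|\alpha-\beta|\le\pi$. This area is also the angle between the two half-discs. Hence the direction of $S_\alpha$ is $\pm\alpha+{\rm const}$, and $\phi_*=\pm\vartheta+{\rm const}$. ∎

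### 4.2 Coverings of the visual field with and without wheels

On the torus no region is obliged to contain all orientations in equal shares, so the preceding argument does not apply. We use instead that a wall is within reach of an area about twice its length, plus a half-disc at each end. Ends occur only at wheels. The difficulty is that a tiny closed wall is also within reach of a whole disc. We control such walls by the small number of cells that they enclose.

**Proposition 3.** *Let $L\ge10$. Consider $N\ge3$ modules $F_k$ on the torus as in §2, with $W$ wheels and total wall length $\mathcal L$. Let $\pi_k'$ be measures on $\{(x,s):s\in F_k,\ |x-s|\le1\}$ with marginals at most $dx/N$ and $ds$. Then their total mass $\mathcal M$ satisfies*

$$
\mathcal M\le\frac{25}{12}\,\frac{\mathcal L}N+\frac\pi2\,W+\Big(\frac3{25}+\frac3N\Big)L^2 . \tag{14}
$$

*Proof.* Let $V(\Gamma)$ be the area within distance 1 of a wall $\Gamma$. For an arc, $V(\Gamma)\le2|\Gamma|+\pi$.

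For a loop, Poincaré's formula (Santaló, 1976) says that the number of points of $\Gamma\cap\partial B(x,1)$ has integral $4|\Gamma|$ over $x$. If $\Gamma$ lies in no unit disc, then almost every unit disc that meets it has two such points. In that case $V(\Gamma)\le2|\Gamma|$. Otherwise, apply Steiner's formula and the isoperimetric inequality to the convex hull of $\Gamma$. This gives $V(\Gamma)\le\pi(1+b)^2$ with $b=\min(1,|\Gamma|/2\pi)$. In both cases

$$
V(\Gamma)\le\tfrac{25}{12}|\Gamma|\qquad\text{if }|\Gamma|\ge4\pi/3 .
$$

Loops shorter than $4\pi/3$ bound discs, which are nested or disjoint. Call the maximal ones *islands*. An island has area less than $4\pi/9$, and its unit neighbourhood has area at most $A_0=25\pi/9$. Call a wall or a wheel *outer* if it lies in no closed island.

In an island without wheels all walls are loops. The label there lifts to an integer height $H$, normalized to be 0 just outside. Put $p=\lceil3N/50\rceil$. We divide the cells into three classes.

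*(a) Cells in islands that contain a wheel.* Their mass is at most their area. Since $4\pi/9<\pi/2$, it is at most $\pi/2$ times the number of wheels in islands.

*(b) Cells outside the islands, and cells with $|H|\le p$ in islands without wheels.* Relabel each island with the label just outside it, so that only outer walls remain. Let $j(x)$ be the number of outer walls within distance 1 of $x$. The new labels in $B(x,1)$ form a cyclic interval with at most $j(x)+1$ elements. So the cells of this class within reach of $x$ have at most $j(x)+1+2p$ original labels.

The number of outer arcs is $NW_{\rm out}/2$. The mass of the class is therefore at most

$$
\frac1N\int(j+1+2p)\,dx\le\frac{25}{12}\frac{\mathcal L_{\rm out}}N+\frac\pi2W_{\rm out}+\Big(\frac3{25}+\frac3N\Big)L^2 .
$$

*(c) Cells with $|H|>p$.* Let $\mu$ be the mass carried by $\{H>p\}$ in one island. Cells of one height share a label, so they carry mass at most $A_0/N$. Hence for $t\ge0$

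$$
|\{H>t\}|\ge\mu-(t-p)_+A_0/N .
$$

By the isoperimetric inequality, the walls between nonnegative heights in this island have total length

$$
\int_0^\infty{\rm Per}\{H>t\}\,dt\ \ge\ \sqrt{4\pi}\Big(p\sqrt\mu+\frac{2N}{3A_0}\mu^{3/2}\Big)\ \ge\ 2\mu\sqrt{\frac{24Np}{25}}\ \ge\ \frac{12}{25}N\mu .
$$

The same argument applies to $\{H<-p\}$ and the remaining walls of the island. So this class has mass at most $\frac{25}{12N}$ times the wall length in islands.

Adding the three bounds gives (14). ∎

For large $N$, a complete covering without wheels thus needs $\mathcal L/N\ge(0.4224-o(1))L^2$. With wheels one can do better.

**Lemma 4.** *On the torus of side $2\sqrt2$ there is a balanced phase map with*

$$
\frac T{|F|}=\frac{\sqrt2+\log(1+\sqrt2)}{4\sqrt2}<0.40581,\qquad\frac\Theta{|F|}=\frac\pi6 .
$$

*Proof.* Write the points of $Q=[-1,1]^2$ as $tq$, with $0\le t\le1$ and $q\in\partial Q$. Let $\phi(tq)$ be $\pi/4$ times the arclength coordinate of $q$. Extend $\phi$ by reflection in the sides of $Q$. This gives a checkerboard of wheels of alternating handedness, with period 4.

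Each square has $T=\int_0^1\sqrt{1+y^2}\,dy$. On one quarter of the square $\phi=\frac\pi4\tan\vartheta$, which gives $\Theta=\pi/3$. We show that the map is balanced with reach $\sqrt2$. Shrinking by $\sqrt2$ then gives the stated values.

We claim that

$$
|Q\setminus B(tq,\sqrt2)|\le4t^2 . \tag{15}
$$

The left side increases with the modulus of each coordinate of the centre. It is therefore at most $f(t)=|Q\setminus B((t,t),\sqrt2)|$, and $f(0)=0$. This disc covers a length $2c(t)$ of the left side of $Q$ and the same length of the bottom side, where $c(t)=\sqrt{(2-(1+t)^2)_+}$. Hence $f'\le4(1-c)$.

For $t\le2/5$ we have $c\ge1-2t$, and so $f\le4t^2$. On $[0,2/5]$ the function $c$ is concave, with values $1,\sqrt{0.56},0.2$ at $0,\frac15,\frac25$. Its integral there exceeds $1/4$. So for $t\ge2/5$ we get $f\le4t-1\le4t^2$. This proves (15).

Under normalized area, $q$ and $t^2$ are independent and uniform. Fix $q$ and let $x$ be uniform in $Q$. The values $t\in[0,1]$ with $|x-tq|\le\sqrt2$ form an interval $[0,t_{\max}(x)]$. By (15), $\mathbb P(t_{\max}<t)\le t^2$. The quantile coupling therefore produces a variable $t\le t_{\max}(x)$ with $t^2$ uniform. Taking $q$ uniform and $s=tq$ gives the required measure. ∎

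### 4.3 The limiting density

Define

$$
\Phi(\kappa)=\inf\frac{T(\phi)+c_0\kappa\,\Theta(\phi)}{|F|},
$$

where the infimum runs over all square tori and all balanced phase maps on them. The function $\Phi$ is concave and nondecreasing. The slabs and Lemma 4 give

$$
0\le\Phi(\kappa)\le\min\Big(\frac12,\ 0.40581+\frac{\sqrt\pi}{12}\kappa\Big). \tag{16}
$$

Repeat a nearly optimal map periodically and shrink it slightly to fit the torus of side $L$. Lemma 1 then gives

$$
\limsup E/\tau\le L^2(\Phi(\kappa)+\epsilon_L),\qquad\epsilon_L\to0\ \text{ as }L\to\infty . \tag{17}
$$

The maps of Lemma 2 are only approximately balanced. The next lemma corrects them at negligible cost.

**Lemma 5.** *On a fixed torus, suppose that regular phase maps with at most $W$ wheels satisfy (6) along a sequence of assignments with $N\to\infty$, and that $T(\phi)\to T_*$. Then $T_*+c_0\kappa'W\ge L^2\Phi(\kappa')$ for all $\kappa'\ge0$.*

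*Proof.* We choose, in this order, a small $\delta$ dividing $L$, a large integer $m$, a large $N$, a small $r_0$ and a small $b$.

*Coarse modules.* Cut the circle into $m$ equal arcs $J_j$, placed so that the modules $F_j$ have wall length at most $mT(\phi)$. By (6), apart from mass $o(1)$, a stimulus has its orientation in $J_j$ exactly when its winner lies in $F_j$. In particular $m|F_j|=L^2+o(1)$.

Cut $F$ into squares $Q$ of side $\delta$. Call two squares *near* if their distance is at most $1+2\delta$. For a union $X$ of squares, let $\hat X$ be the union of the squares near some square of $X$. If $X$ is neither empty nor all of $F$, add one adjacent square to it. All stimuli in the enlarged set have their winners in $\hat X$. Hence

$$
m|F_j\cap\hat X|\ge|X|+\delta^2-o(1). \tag{18}
$$

*Uniform filling.* Let $\Sigma$ be the union of the walls, the grid lines, and the closed discs of radius $r_0$ about the wheels. Let $d$ be the distance to $\Sigma$. For each nonempty piece $P=(Q\cap F_j)\setminus\Sigma$, put $P_b=P\cap\{d\ge b\}$.

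Let $\ell_\theta(t)$ be the length of the section of $P$ by the line $s\cdot(\cos\theta,\sin\theta)=t$. Then

$$
\int_0^\pi\!\!\int\ell_\theta^2\,dt\,d\theta=\iint_{P\times P}\frac{ds\,ds'}{|s-s'|}\le2\sqrt\pi\,|P|^{3/2}.
$$

Choose $\theta$ with $\int\ell_\theta^2\,dt\le2|P|^{3/2}/\sqrt\pi$. Let $f(s)$ be the fraction of the area of $P_b$ behind the line of this family through $s$. Then $f$ is uniformly distributed on $P_b$ and is Lipschitz uniformly for small $b$. Moreover $\int_P|\nabla f|\le2\sqrt{|P|}$.

On $P$, let $\psi$ be the initial angle of $J_j$ plus $2\pi f/m$. Then $|\psi-\phi|\le2\pi/m$. There are at most $mL^2/\delta^2$ pieces, so

$$
\int_{F\setminus\Sigma}|\nabla\psi|\le\frac{4\pi L^2}{\delta\sqrt m}. \tag{19}
$$

Consider the sum of the two traces of $|\psi-\phi|$ on a wall. Its average over the two choices "every $f$ as above" and "every $f$ replaced by $1-f$" is exactly $2\pi/m$. We take the choice for which its integral over the walls is at most $2\pi T(\phi)$. On the grid and the small circles, the corresponding integral is $O(L^2/(m\delta)+Wr_0)$.

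*Closing the jumps.* Put $\phi_1=\phi$ on $\Sigma$. Elsewhere put

$$
\phi_1=\phi+{\rm median}\Big(-\frac db,\ \ \psi-\phi+\sqrt b\,\Big(1-\frac db\Big)_+,\ \ \frac db\Big).
$$

This is a phase map, and it equals $\psi$ on each $P_b$.

The layer $\{0<d<b\}$ is covered by segments of length at most $b$ along which $d$ grows at unit rate. They issue normally from the finitely many smooth arcs of $\partial\Sigma$, or in fans from their end points. Along a segment, $\phi_1$ agrees at each point with one of three monotone functions, each of slope at least $\frac12b^{-1/2}$ in modulus. By the area formula, the layer contributes a density $O(\sqrt b)$ to the distribution of $\phi_1$, uniformly in the angle.

The steep branches $\pm d/b$ are used on a part of each segment of length at most $b\,(|\psi-\phi|+O(\sqrt b))$, with $|\psi-\phi|$ evaluated at the foot. The fans and the rest of the layer contribute $O(\sqrt b)$ to $\int|\nabla\phi_1|$. With (19) and the trace bounds, we obtain

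$$
T(\phi_1)\le T(\phi)+O\Big(\frac{L^2}{\delta\sqrt m}+Wr_0\Big)+O(\sqrt b). \tag{20}
$$

*Exact balance.* Disintegrate area as $ds=\int\mu_\alpha\,d\alpha/2\pi$, with $\mu_\alpha$ carried by $\{\phi_1=\alpha\}$. On the small discs $\phi_1$ is equidistributed. So for almost every $\alpha\in J_j$,

$$
\mu_\alpha(Q)=m|F_j\cap Q|+O(mWr_0^2)+O(\sqrt b).
$$

In particular $\mu_\alpha(F)/L^2$ is uniformly as close to 1 as we please. Let $G$ be a homeomorphism of the circle with $G'(\alpha)=\mu_\alpha(F)/L^2$, and put $\phi_2=G\circ\phi_1$. This changes $T$ and $\Theta$ by factors arbitrarily close to 1.

The map $\phi_2$ is equidistributed. Its level measures are the $\mu_\alpha$ normalized to mass $L^2$. By (18), each of them gives $\hat X$ mass at least $|X|$, for every union $X$ of squares. This is Hall's condition, so there is a transport from $dx$ to each level measure that connects only near squares. We choose the transport matrix of least norm, which is measurable in $\alpha$, and use product measures within each pair of squares.

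Hence $\phi_2$ is balanced with reach $1+5\delta$. Shrinking it by this factor gives a competitor for $\Phi(\kappa')$. The claim follows from (20) and the order in which the parameters were chosen. ∎

*Proof of Theorem 2.* Lemma 2 settles $\kappa=\infty$. Let $\kappa$ be finite, and take the maps $\phi$ of that lemma.

For $\beta$ uniform in $(0,1)$, let $F_k$ be the set where $N\phi/2\pi\in(k-\beta,k+1-\beta)$. The probability that a point $s$ lies outside $F_k$ is at most $\min(1,N|e^{i\phi(s)}-\zeta_k|)$. By (6), the restrictions of the $\pi_k$ to $s\in F_k$ have mean total mass $L^2-o(1)$. Averaging (14) over $\beta$ gives

$$
\frac{22}{25}L^2\le\frac{25}{12}T(\phi)+\frac\pi2\nu(F)+o(1).
$$

By (5), (16) and (17),

$$
\liminf_{L\to\infty}\ \liminf_{(2)}\frac{\nu(F)}{L^2}\ \ge\ \frac2\pi\Big[\frac{22}{25}-\frac{25}{12}\Big(0.40581+\frac{\sqrt\pi}{12}\kappa\Big)\Big]\ \ge\ 0.022-0.2\kappa . \tag{21}
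$$

Now let $\kappa>0$. By (5), both $\nu(F)$ and $T(\phi)$ are bounded. Take any subsequence along which $\nu(F)=W$ is constant and $T(\phi)\to T_*$. By (5) and (17),

$$
T_*+c_0\kappa W\le L^2(\Phi(\kappa)+\epsilon_L).
$$

Subtracting this from the inequality of Lemma 5 gives

$$
c_0(\kappa'-\kappa)\frac W{L^2}\ge\Phi(\kappa')-\Phi(\kappa)-\epsilon_L\qquad\text{for all }\kappa'\ge0 .
$$

So every limit point of $c_0W/L^2$ as $L\to\infty$ lies between the one-sided derivatives of $\Phi$ at $\kappa$.

Define $n=\Phi'_+/c_0$. This function is nonincreasing and right-continuous, and at its continuity points the two derivatives agree. That proves the convergence. The lower bound on $n$ follows from (21) at continuity points, and everywhere by right-continuity. The upper bound follows from $\kappa\Phi'_+(\kappa)\le\Phi(\kappa)\le1/2$. ∎

## 5 Summary

We have counted the wheels in the ground states of a Kohonen map with conscience, in the limit (2) of many, strongly weighted orientations. A circular hypercolumn has exactly one interior wheel throughout $0<\kappa<\kappa_c$. A large cortex with finite axonal reach has a positive density of wheels throughout $\kappa<0.11$. For all but countably many $\kappa>0$ this density has a limit, which depends on $N$ only through $\kappa$. This confirms Yamagishi's conclusions in the present setting and also shows where they end: the wheels disappear when $N\log N$ is much larger than $1/\sigma$.

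Several questions remain. We have not computed $n(\kappa)$ or determined the arrangement of the wheels, and we do not derive the measured density. Our lower bound is well below the density $1/2$ of the checkerboard in Lemma 4. We do not know whether $n$ stays bounded as $\kappa\to0$, or whether it vanishes at a finite $\kappa$. The proofs use both the conscience and the strong weighting, and they do not show that learning reaches a ground state.
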